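\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Memory required by aperiodic-sampling models of linear systems near the Nyquist rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under periodic sampling, $n$ past samples suffice for an exact
input-output model of a real linear plant of order $n$. We study the
number needed, in the worst case, when the sampling periods range over
a band $[c,d]$, in units of the Nyquist period. For $3/4\le c<d<1$ it
is asymptotic to $n/(2(1-d))$ as $n\to\infty$, which is half of the
known upper bound. The lower bound holds for every $d\in[1/2,1)$, and
jitter exponentially small in $n$ can force all but an arbitrarily
small fraction of it. With no lower limit on the periods, the upper
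bound holds with an added term $3n$. The main tool is a sharp bound on
the number of well-separated real zeros of an exponential polynomial.
\end{abstract}

\section{Introduction}

Difference equations in the sampled inputs and outputs are the usual
starting point for identification and control. F\'uster-Sabater and
Guill\'en \cite{FG} constructed such an equation for aperiodic
sampling. It uses $n$ past outputs, $n$ being the order of the plant,
and it requires a certain determinant to be non-zero. They enlarged the
admissible intervals of Troch \cite{Troch} for low orders. Some
restriction is unavoidable, since $n$ arbitrary samples determine the
state only if all the poles are real \cite{Absil}.

Instead of restricting the instants, one may give the equation a longer
memory. We look for a model that
\begin{description}
\item (\textit{a}) is exact for all inputs and initial states;
\item (\textit{b}) exists for every sequence whose periods lie in a
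given band;
\item (\textit{c}) uses as few past samples as possible.
\end{description}

Take the Nyquist period as the unit of time. Wang et al.\ \cite{Wang}
showed that more than $2(n-1)+T$ samples in an interval of length $T$
determine the state. The best general bound known to us is that of
Zeng, Ishii and Allg\"ower \cite{Zeng}, with $n-1+T$ in place of
$2(n-1)+T$. For periods at most $d<1$ it gives a memory of about
$n/(1-d)$.

We prove that $n-1+T$ can be replaced by $n/2+T$ when the samples are
at least $3/4$ apart, and that this is sharp for even $n$
(Theorem~\ref{th:zeros}). We then construct nearly periodic sequences
that need a memory of $(1-o(1))\,n/(2(1-d))$
(Theorem~\ref{th:example}). The two results determine the memory
asymptotically for every band $[c,d]$ with $3/4\le c<d<1$. For bands
reaching below $3/4$ we obtain two-sided bounds, whose ratio tends to
one as $n\to\infty$ and $d\to1$ (Theorem~\ref{th:memory}).

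Section 2 fixes the assumptions and reduces the question to the zeros
of free responses. These zeros are counted in \S 3. The unfavourable
sequences are built in \S 4. Section 5 derives the memory bounds and
compares them with the periodic case, and \S 6 gives the conclusions.

\section{Basic assumptions}

The following are assumed throughout.
\begin{description}
\item (i) The plant is linear, time-invariant and
single-input/single-output. Its transfer function is real, strictly
proper and of order $n\ge2$.
\item (ii) Its poles $\lambda_1,\dots,\lambda_n$, which may be
repeated, satisfy $|\im\lambda_j|\le\pi$. Their real parts are
arbitrary. A general bound $|\im\lambda_j|\le b$ reduces to this one
if $\pi/b$ is taken as the unit of time.
\item (iii) The periods $T_k=t_k-t_{k-1}>0$ lie in $[c,d]$, where
$0\le c\le d<1$. The inputs $u_k$ are applied at the instants $t_k$,
as impulses or through a zeroth-order hold, and $y_k$ is the output at
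$t_k$.
\end{description}

The free responses form the $n$-dimensional space $V$ of real solutions
of $\prod_j(\frac{d}{dt}-\lambda_j)v=0$. A \emph{model of memory $L$}
is a family of identities
\begin{equation}\label{eq:model}
y_k=\sum_{j=1}^{L}f_j^k\,y_{k-j}+\sum_{j=0}^{L}g_j^k\,u_{k-j}
\qquad(k\ge L),
\end{equation}
valid for all inputs and initial states. The coefficients may depend in
any way on the plant and on the sampling sequence. Let $L(n;c,d)$ be
the least $L$ for which such a model exists for every plant and every
sequence satisfying (i)--(iii).

\begin{lemma}\label{lem:model}
An identity (\ref{eq:model}) exists at the index $k$ if and only if
every $v\in V$ that vanishes at $t_{k-L},\dots,t_{k-1}$ also vanishes
at $t_k$.
\end{lemma}

\begin{proof}
The outputs $y_{k-L},\dots,y_k$ are the samples of an arbitrary
$v\in V$ plus fixed linear combinations of $u_{k-L},\dots,u_k$. The
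latter can be absorbed in the $g_j^k$. Hence the identity exists
exactly when evaluation at $t_k$ is, on $V$, a linear combination of
the $L$ preceding evaluations.
\end{proof}

We also need the known bound mentioned in \S 1, with multiplicities.
For completeness we derive it by the method of Voorhoeve \cite{Voor}.

\begin{lemma}\label{lem:known}
A non-zero $v\in V$ has at most $n-1+T$ zeros, counted with
multiplicity, in a closed interval $I$ of length $T$.
\end{lemma}

\begin{proof}
For a non-zero entire function $F$ with $Z(F)$ zeros in $I$, put
\[
J_\omega(F)=Z(F)+\frac1\pi\int_I|\im(F'/F)-\omega|\,dt .
\]
Writing $F=\varrho e^{\ii\theta}$ with $\varrho,\theta$ real analytic
shows that $J_\omega(F)$ is the mean, over $\phi\in[0,\pi)$, of the
number of zeros of $\im(e^{-\ii\omega t-\ii\phi}F)$ in $I$. Let
$\omega=\im\lambda$. If $F'=\lambda F$, then $J_\omega(F)=0$. Otherwise
Rolle's theorem, applied to $\im(e^{-\lambda t-\ii\phi}F)$, gives
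$J_\omega(F)\le J_\omega(F'-\lambda F)+1$. Also
$|J_\omega(F)-J_{\omega'}(F)|\le|\omega-\omega'|T/\pi$.

Start from $J_{-\pi}(v)=Z(v)+T$ and apply the factors
$\frac{d}{dt}-\lambda_j$ in order of increasing imaginary part, until
the function is annihilated. Rolle's theorem is used at most $n-1$
times, and $\omega$ moves by at most $2\pi$. Thus
$Z(v)+T\le n-1+2T$.
\end{proof}

\section{Counting technique}

\subsection{Notation and plan}

We examine $v\in V$ on an auxiliary grid $s_k=s_0+k/2$, which is
unrelated to the sampling sequence. Put
\[
x_k=(-1)^kv(s_k)\qquad(k=0,\dots,M),
\]
and suppose that none of these numbers is zero. For $1\le k\le M$,
\emph{cell $k$} is the interval $(s_{k-1},s_k)$. It is called
\emph{even} or \emph{odd} according to the parity of the number of
zeros of $v$ in it, counted with multiplicity. Thus cell $k$ is even
exactly when $x_{k-1}x_k<0$.

Routh's algorithm shows that many cells are even. This does not yet
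bound the zeros, because an even cell may contain some. We therefore
pass from $v$ to other elements of $V$, chosen so that these hidden
zeros become visible on the grid. In \S\S 3.2--3.4 we assume the strict
inequalities $|\im\lambda_j|<\pi$.

\subsection{Sign changes on the grid}

The first lemma is a form of the total nonnegativity of Hurwitz
matrices, due to Asner \cite{Asner} and Kemperman \cite{Kemp}. We
obtain it directly from Routh's reduction.

\begin{lemma}\label{lem:routh}
If $S$ of the $M$ cells are even, then $M-2S\le n-1$.
\end{lemma}

\begin{proof}
Let $S^+(x)$ be the greatest number of sign changes of a vector $x$
when its zero entries are given arbitrary signs. Let
$\sum_{j=0}^na_jw^j$ be a polynomial with positive coefficients whose
zeros lie in the open left half-plane. We claim that, for $K\ge1$, the
equations
\begin{equation}\label{eq:hur}
\sum_{j=0}^na_jx_{2l+j}=0\qquad(l=0,\dots,K-1)
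\end{equation}
imply $S^+(x_0,\dots,x_{n+2K-2})\ge K$.

For $n=1$ the two entries of each pair $(x_{2l},x_{2l+1})$ have
opposite signs or both vanish, so the claim holds. For $n\ge2$ put
$\kappa=a_0/a_1$ and $a_{n+1}=0$, and define
\[
\tilde a_{2j}=a_{2j}-\kappa a_{2j+1},\quad
\tilde a_{2j+1}=a_{2j+1},\quad
\tilde x_{2j}=x_{2j},\quad
\tilde x_{2j+1}=x_{2j+1}+\kappa x_{2j}.
\]
Then (\ref{eq:hur}) holds for $\tilde a$ and $\tilde x$, and
$\tilde a_0=0$. By Routh's criterion \cite[Ch.~XV]{Gant}, the
polynomial $\sum_{j=1}^n\tilde a_jw^{j-1}$ has degree $n-1$, positive
coefficients, and all its zeros in the open left half-plane. Induction,
applied to $(\tilde x_1,\tilde x_2,\dots)$, gives $S^+(\tilde x)\ge K$.

The map $x\mapsto\tilde x$ inserts positive combinations between
neighbouring entries and then deletes entries. It therefore creates no
sign changes when $x$ and $\tilde x$ have no zero entries. Since the
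map is invertible, a small perturbation of $\tilde x$ shows that
$S^+(\tilde x)\le S^+(x)$ in general. This proves the claim.

The sequence $(-1)^kv(s_k)$ satisfies the recurrence with
characteristic polynomial $\prod_j(w+e^{\lambda_j/2})$, whose zeros lie
in the open left half-plane. If $M\ge n$, take
$K=\lfloor(M-n)/2\rfloor+1$, so that $2S\ge2K\ge M-n+1$. If $M<n$ there
is nothing to prove.
\end{proof}

\subsection{Detection of hidden zeros}

Let $E$ be the shift $(Ev)(t)=v(t+\frac12)$ on $V$. Its eigenvalues lie
in the open right half-plane. For $z\ge0$ define
\[
R_z=-(E+z)^{-1},\qquad \xi_k(z)=(-1)^k(R_zv)(s_k).
\]
Then
\begin{equation}\label{eq:rec}
\xi_{k+1}(z)-z\,\xi_k(z)=x_k .
\end{equation}
For $0<\alpha<1$ we have the classical fractional-power integral
\[
e^{-\alpha\lambda/2}=\frac{\sin\pi\alpha}{\pi}
\int_0^\infty\frac{z^{-\alpha}\,dz}{e^{\lambda/2}+z}
\qquad(|\im\lambda|<\pi).
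\]
Together with its derivatives in $\lambda$, it gives
\begin{equation}\label{eq:frac}
v(s_k-\alpha/2)=(-1)^{k+1}\frac{\sin\pi\alpha}{\pi}
\int_0^\infty z^{-\alpha}\xi_k(z)\,dz .
\end{equation}
We say that an even cell $k$ is \emph{exposed at $z$} if
$x_{k-1}\xi_k(z)<0$.

\begin{lemma}\label{lem:expose}
An even cell that contains a zero of $v$ is exposed at some $z>0$. If
cells $k$ and $k+1$ are both even and both contain zeros, they are
exposed at some $z$ and $z'$, respectively, with $z<z'$.
\end{lemma}

\begin{proof}
By (\ref{eq:rec}), $x_{k-1}\xi_k(0)=x_{k-1}^2>0$. If cell $k$ contains
a zero, the integral in (\ref{eq:frac}) vanishes for some $\alpha$.
Hence $x_{k-1}\xi_k$ is negative somewhere.

For the second statement suppose that $x_{k-1}>0>x_k$, and put
$\sigma=\xi_k$ and $\tau=-\xi_{k+1}/z$. The two cells are exposed where
$\sigma<0$ and where $\tau<0$, respectively. By (\ref{eq:rec}),
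$\sigma+\tau=-x_k/z>0$. Let $\eta=\inf\{z:\sigma(z)<0\}$, so that
$0<\eta<\infty$. By (\ref{eq:frac}) there are $\alpha,\alpha'\in(0,1)$
such that
\[
\int_0^\infty(p\sigma+q\tau)\,dz=0,\qquad
p=(z/\eta)^{-\alpha},\quad q=(z/\eta)^{1-\alpha'} .
\]
For $z<\eta$ the integrand equals $q(\sigma+\tau)+(p-q)\sigma$, which
is positive. For $z>\eta$ it equals $p(\sigma+\tau)+(q-p)\tau$, with
$q>p$. Hence $\tau(z')<0$ for some $z'>\eta$. By the definition of
$\eta$, $\sigma(z)<0$ for some $z<z'$.
\end{proof}

\subsection{Elimination of exposed cells}

Let $k_1<\dots<k_S$ be the even cells, and put $k_0=0$ and
$k_{S+1}=M+1$. Choose alternating signs
$\epsilon_0,\dots,\epsilon_{S+1}$ so that $x_k$ has the sign
$-\epsilon_j$ for $k_j\le k<k_{j+1}$. By (\ref{eq:rec}), for every
$z>0$,
\begin{equation}\label{eq:mono}
\epsilon_jz^{-k}\xi_k(z)\ \text{ is strictly decreasing in $k$ for }
k_j\le k\le k_{j+1}.
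\end{equation}
Call the index $j\in\{0,\dots,S+1\}$ exposed at $z$ if
$\epsilon_j\xi_{k_j}(z)<0$. For $1\le j\le S$ this means that cell
$k_j$ is exposed.

\begin{lemma}\label{lem:step}
Let $\zeta>0$, and suppose that $\tilde v=R_\zeta v$ is non-zero at
$s_0,\dots,s_{M+1}$. Say that $j\in\{0,\dots,S\}$ \emph{survives} if
neither $j$ nor $j+1$ is exposed at $\zeta$. Then the even cells of
$\tilde v$ among $1,\dots,M+1$ correspond one-to-one, in order, to the
survivors. If a survivor is exposed at $z>\zeta$, so is the
corresponding cell of $\tilde v$.
\end{lemma}

\begin{proof}
The sequence attached to $\tilde v$ is $\tilde x_k=\xi_k(\zeta)$. By
(\ref{eq:mono}) it changes sign at most once for
$k_j\le k\le k_{j+1}$. It does so exactly when
$\epsilon_j\tilde x_{k_j}>0>\epsilon_j\tilde x_{k_{j+1}}$, that is,
when $j$ survives. The resulting even cell $l$ satisfies
$k_j<l\le k_{j+1}$ and $\epsilon_j\xi_{l-1}(\zeta)>0$.

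Suppose that $j$ is exposed at $z>\zeta$. Then
$\epsilon_j\xi_{l-1}(z)<0$ by (\ref{eq:mono}). The identity
$(z-\zeta)R_zR_\zeta=R_z-R_\zeta$ and (\ref{eq:rec}) give
\[
(z-\zeta)\,\tilde\xi_l(z)=\xi_l(z)-\xi_l(\zeta)
=z\,\xi_{l-1}(z)-\zeta\,\xi_{l-1}(\zeta).
\]
The right-hand side has the sign $-\epsilon_j$, while $\tilde x_{l-1}$
has the sign $\epsilon_j$.
\end{proof}

\begin{lemma}\label{lem:elim}
List the even cells from left to right. Suppose that $m$ entries are
\emph{marked} with distinct positive labels, each being exposed at its
label, and that the other $U$ entries are unmarked. Then:
\begin{description}
\item (a) $M-2U\le n-1+m/2$.
\item (b) $M-2U\le n-1$, provided that no three consecutive entries are
marked and that, of two consecutive marked entries, the first has the
smaller label.
\end{description}
\end{lemma}

\begin{proof}
Repeat the following step while marked entries remain. The marked entry
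with the least label $\zeta$ is called the \emph{pivot}. Perturb $v$
within $V$ so that $R_\zeta v$ is non-zero at $s_0,\dots,s_{M+1}$. This
only requires avoiding finitely many hyperplanes, and a small
perturbation preserves the signs of the $x_k$ and the exposures at the
labels. Now replace $v$ by $R_\zeta v$ and $M$ by $M+1$.

By Lemma~\ref{lem:step}, the effect on the list is to put a new
unmarked entry at its head and then to delete some entries. The pivot
and its predecessor are among those deleted. Every remaining marked
entry is still exposed at its label.

Suppose that the process takes $r$ steps and deletes $D$ unmarked
entries in all. At the end there are $M+r$ cells, of which $U+r-D$ are
even. Lemma~\ref{lem:routh} gives
\begin{equation}\label{eq:count}
M-2U\le n-1+r-2D .
\end{equation}
The predecessor of the pivot is unmarked in at most $D$ steps, and
marked in at most $m/2$ steps. So $r\le D+m/2$, which proves (a).

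For (b), divide the marked entries of the original list into maximal
consecutive groups. The \emph{guard} of a group is the unmarked entry
just before it. For a group at the head of the list, this is the entry
added in the first step. Different groups have different guards.

When a member of a group is the pivot, no earlier member of that group
remains, since it would have a smaller label. The guard is therefore
either deleted in this step or already deleted. Hence at most $D$
groups supply pivots, and each supplies at most two. So $r\le2D$, and
(b) follows from (\ref{eq:count}).
\end{proof}

\subsection{Resulting bounds on the zeros}

We return to the assumption $|\im\lambda_j|\le\pi$.

\begin{lemma}\label{lem:cells}
Let $v\in V$ be non-zero at $s_0,\dots,s_M$. Let $\mathcal O$ be a set
of $N$ of the $M$ cells, each containing a zero of $v$. Then
$2N-M\le\frac65(n-1)$. If $\mathcal O$ contains no three consecutive
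cells, then $2N-M\le n-1$.
\end{lemma}

\begin{proof}
Replacing $v(t)$ by $v(\vartheta t)$, with $\vartheta<1$ close to $1$,
preserves the hypotheses. We may therefore assume that
$|\im\lambda_j|<\pi$. Labels will be supplied by
Lemma~\ref{lem:expose}. They can be taken distinct, because exposure is
an open condition in $z$.

First mark all the even cells of $\mathcal O$, say $m$ of them. Then
$U\le M-N$, and Lemma~\ref{lem:elim}(a) gives
\[
2N-M\le n-1+m/2 .
\]
Each marked cell contains at least two zeros, counted with
multiplicity. By Lemma~\ref{lem:known}, $N+m\le n-1+M/2$, that is,
\[
2N-M\le2(n-1)-2m .
\]
Four times the first inequality plus the second gives the first
assertion.

Now suppose that the \emph{runs} of $\mathcal O$, its maximal blocks of
consecutive cells, have length at most two. Mark the even cells of
$\mathcal O$, with one exception: if the cell just before a run is odd,
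leave the first even cell of that run, if there is one, unmarked. Each
exception corresponds to a different odd cell outside $\mathcal O$, so
again $U\le M-N$.

Any two marked cells in different runs now have an unmarked even cell
between them. Consecutive marked entries of the list are therefore the
two cells of a single run, and Lemma~\ref{lem:expose} gives them
increasing labels. Lemma~\ref{lem:elim}(b) completes the proof.
\end{proof}

\begin{theorem}\label{th:zeros}
Under (i) and (ii), let a non-zero $v\in V$ vanish at
$t_1<\dots<t_N$, and possibly elsewhere. Put $T=t_N-t_1$.
\begin{description}
\item (a) If all the differences $t_k-t_{k-1}$ are at least $3/4$, then
\[
N\le n/2+T .
\]
For no even $n$ can $n/2$ be replaced by a smaller number.
\item (b) If they are all at least $1/2$, then $N\le(6n-1)/10+T$.
\end{description}
\end{theorem}

\begin{proof}
Choose the position of the grid uniformly at random modulo $1/2$.
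Almost surely it avoids the zeros of $v$. Take the cells from the one
containing $t_1$ to the one containing $t_N$. Their number $M$ has mean
$1+2T$. In both cases the $t_k$ lie in different cells, and in case (a)
they cannot occupy three consecutive cells. Taking means in
Lemma~\ref{lem:cells} gives the two inequalities.

For even $n$ consider $v(t)=\im\{e^{\ii\pi t}(1+\ii t/n)^{n/2-1}\}$,
which belongs to the poles $\pm\ii\pi$, each of multiplicity $n/2$. The
phase of the expression in braces is $\pi t+(n/2-1)\arctan(t/n)$. Its
derivative lies in $[\pi,4\pi/3]$, so the zeros of $v$ are at least
$3/4$ apart. If all the zeros in $[-t,t]$ are taken, then $N-T\to n/2$
as $t\to\infty$.
\end{proof}

Some separation is needed in (a). For $n\ge3$, a polynomial of degree
$n-1$ whose zeros are equally spaced at a distance less than $1/2$
violates the inequality.

\section{Choice of an unfavourable sampling sequence}

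We now construct a free response with a long train of almost equally
spaced zeros. This calls for a complex polynomial whose phase is nearly
linear over a long interval. The problem is closely related to the
unitary rational approximation of the exponential, studied by Jawecki
and Singh \cite{JS}. We use a cardinal series with the window of Knab
\cite{Knab}.

\begin{theorem}\label{th:example}
Let $1/2\le d<1$, $\mu=\lfloor n/2\rfloor-1$ and
$0<\varepsilon\le1/2$. Suppose that
$\rho=\frac\pi2\mu\varepsilon^{3/2}\ge4$, and put $\delta=16e^{-\rho}$.
There is a sampling sequence with periods in $[d-\delta,d]$ such that,
for every real $a$, any model of the plant
\begin{equation}\label{eq:plant}
G(s)=\frac{1}{((s+a)^2+\pi^2)^{\mu+1}\,(s+a)^{n-2\mu-2}}
\end{equation}
has memory
\[
L>(1-\varepsilon)^2(1-\delta)\,\frac{\mu}{1-d}.
\]
\end{theorem}

\subsection{A polynomial with nearly linear phase}

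Put $X=\mu/2$, $\beta=\pi\varepsilon$ and $\omega=\pi-\beta$, and let
\[
r(x)=\beta\sqrt{X^2-x^2},\qquad
\Phi(x)=e^{\ii\omega x}\,\frac{\sinh r(x)}{r(x)} .
\]
The function $\Phi$ is entire, of exponential type at most $\pi$. For
real $|x|>X$ it satisfies $|\Phi(x)|\le1/(\beta\sqrt{x^2-X^2})$, so it
is square integrable. With $\sinc x=\sin(\pi x)/(\pi x)$, the sampling
theorem gives
\[
\Phi(x)=\sum_{j\in\mathbb Z}\Phi(j-X)\sinc(x+X-j).
\]
Let $\Phi_0$ be the sum of the terms with $0\le j\le\mu$, and put
$\Phi_1=\Phi-\Phi_0$. Then
\begin{equation}\label{eq:poly}
\Phi_0(x)=\frac{\sin\pi(x+X)}{\prod_{j=0}^{\mu}(x+X-j)}\;p(x),
\end{equation}
where $p$ is a complex polynomial of degree at most $\mu$. The first
factor is real and has no zero in $[-X,X]$.

Let $|x|<X$. The nodes occurring in $\Phi_1$ are $\pm(X+j)$, $j\ge1$.
Pairing opposite nodes and comparing a decreasing sum with an integral,
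we obtain
\[
|\Phi_1(x)|\le\frac1{\pi\beta}\int_X^\infty
\frac{2w\,dw}{(w^2-x^2)\sqrt{w^2-X^2}}=\frac1{r(x)} .
\]
Since $|\sinc'w|\le(\pi+1)/(\pi|w|)$ for $|w|\ge1$, the same comparison
gives $|\Phi_1'(x)|\le(\pi+1)/r(x)$.

Now let $|x|\le(1-\varepsilon)X$. Then $X^2-x^2\ge\varepsilon X^2$, so
$r\ge\rho$ and $|r'|\le\pi$. The logarithmic derivative
\[
\Phi'/\Phi=\ii\omega+(\coth r-1/r)\,r'
\]
has imaginary part $\omega$ and modulus at most $2\pi$. Moreover
$|\Phi_0|\ge(\sinh r-1)/r>0$. Consequently
\[
\left|\frac{\Phi_0'}{\Phi_0}-\frac{\Phi'}{\Phi}\right|
=\frac{|\Phi_1\Phi'/\Phi-\Phi_1'|}{|\Phi_0|}
\le\frac{3\pi+1}{\sinh\rho-1}<8\pi e^{-\rho}\le\omega\delta ,
\]
where we have used $\rho\ge4$ and $\omega\ge\pi/2$. By
(\ref{eq:poly}), $p$ has no zero for $|x|\le(1-\varepsilon)X$, and on
this interval
\begin{equation}\label{eq:phase}
(1-\delta)\,\omega<(\arg p)'<(1+\delta)\,\omega .
\end{equation}

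\subsection{Proof of Theorem~\ref{th:example}}

Define
\[
\gamma=\frac{\pi(1-d)}{d\,\omega(1-\delta)},\qquad
v(t)=e^{-at}\im\{e^{\ii\pi t}p(\gamma t)\}.
\]
This is a free response of (\ref{eq:plant}). On the interval
$I=\{t:|\gamma t|\le(1-\varepsilon)X\}$ it vanishes exactly where
$\theta(t)=\pi t+\arg p(\gamma t)$ is a multiple of $\pi$. Since
$\delta<1/3$, we have $(1+\delta)/(1-\delta)\le1+3\delta$. Hence
(\ref{eq:phase}) gives
\[
\frac\pi d<\theta'(t)<\frac\pi d\,\bigl(1+3(1-d)\delta\bigr)
\qquad(t\in I).
\]
The distance between consecutive zeros in $I$ is thus less than $d$ and
greater than $d-3d(1-d)\delta>d-\delta$. Their number $N$ is at least
$\lfloor|I|/d\rfloor$, where
\[
\frac{|I|}{d}=\frac{(1-\varepsilon)\mu}{\gamma d}
=(1-\varepsilon)^2(1-\delta)\,\frac{\mu}{1-d}.
\]

Take these zeros as $t_0,\dots,t_{N-1}$. Choose $t_N$ with
$T_N\in(d-\delta,d)$ and $v(t_N)\ne0$, and continue with period $d$.
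The sequence does not depend on $a$. By Lemma~\ref{lem:model}, no
identity (\ref{eq:model}) with $L\le N$ exists at the index $N$.
Therefore $L\ge N+1>|I|/d$. \qed

\medskip
The repeated poles are not essential. The zeros used are simple, and
the bounds on their distances are strict. After a small displacement of
the instants, the conclusion therefore holds for any plant of order $n$
whose poles are close enough to those of (\ref{eq:plant}). This
includes stable plants with simple poles.

\section{Memory of the model}

\subsection{Aperiodic case}

\begin{theorem}\label{th:memory}
Let $n\ge2$, $1/2\le d<1$ and $0\le c\le d$. Then
\begin{align}
L(n;c,d)&\le\frac{n}{2(1-d)}&&\text{if }c\ge3/4,\label{eq:u1}\\
L(n;c,d)&\le\frac{3n}{5(1-d)}&&\text{if }c\ge1/2,\label{eq:u2}\\
L(n;c,d)&\le\frac{n}{2(1-d)}+3n&&\text{for every }c.\label{eq:u3}
\end{align}
There is an absolute constant $C$ such that, whenever $d-c\ge16/n$,
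\begin{equation}\label{eq:low}
L(n;c,d)\ge\frac{n-Cn^{1/3}(\log n)^{2/3}}{2(1-d)} .
\end{equation}
\end{theorem}

\begin{proof}
For large $n$, choose $\varepsilon$ in Theorem~\ref{th:example} so that
$\rho=\log n$. Then $\delta=16/n$ and
$\varepsilon=O((n^{-1}\log n)^{2/3})$, which gives (\ref{eq:low}). The
remaining values of $n$ are covered by increasing $C$.

For the upper bounds, suppose that a non-zero $v\in V$ vanishes at $N$
consecutive sampling instants. By Lemma~\ref{lem:model}, a general
estimate $N-1\le Q$ implies $L(n;c,d)\le Q+2$. Since $T\le d(N-1)$, the
two parts of Theorem~\ref{th:zeros} give, respectively,
\[
N-1\le\frac{n-2}{2(1-d)},\qquad N-1\le\frac{6n-11}{10(1-d)} .
\]
As $d\ge1/2$, these imply (\ref{eq:u1}) and (\ref{eq:u2}).

For (\ref{eq:u3}) we may assume that $N\ge3$. Among the $N-1$ periods,
call two neighbours \emph{linked} if their sum is less than $3/2$, and
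call a period \emph{free} if it is linked to no neighbour. Let $A$ and
$B$ be the sums of $1-T_k$ over the free periods and over the others,
respectively. Lemma~\ref{lem:known} gives $A+B\le n-2$.

We claim that $2A\le n-2$. Take the random grid used for
Theorem~\ref{th:zeros}. Since $d<1$, the runs of cells occupied by the
$N$ instants are separated by single cells. If the runs have lengths
$\ell_j$, then $M=\sum_j(\ell_j+1)-1$. Discard the third, sixth,
\dots\ cells of each run and apply Lemma~\ref{lem:cells} to the rest.
This gives
\[
\sum_j\bigl(\ell_j-1-2\lfloor\ell_j/3\rfloor\bigr)\le n-2 .
\]
Every term is non-negative, and a run of length two contributes $1$.
So there are at most $n-2$ such runs.

A free period satisfies $1/2<T_k<1$, and so it contains exactly one
grid point with probability $2(1-T_k)$. Its ends then lie in adjacent
cells. These form a complete run, for otherwise the period would be
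linked to a neighbour. Different periods give different runs, and
taking means proves the claim.

A maximal chain of $j\ge2$ linked periods contains at least $j/3$
disjoint linked pairs, each contributing more than $1/2$ to $B$. Hence
at most $6B$ periods are not free. Since also $1-T_k\ge1-d$ for all
$k$,
\[
N-1\le\frac{A}{1-d}+\min\Bigl(6,\frac1{1-d}\Bigr)(n-2-A)
\le\frac{n-2}{2(1-d)}+3(n-2).
\]
The last step uses $A\le(n-2)/2$ and the fact that the middle
expression is non-decreasing in $A$. This proves (\ref{eq:u3}).
\end{proof}

The proof shows that the same bounds hold for the number of consecutive
samples needed to guarantee that the state is determined.

\subsection{Comparison with the periodic case}

For a constant period, the Cayley--Hamilton theorem gives a model of
memory $n$. Theorem~\ref{th:example} shows how little departure from
periodicity this tolerates. Fix $d\in(1/2,1)$ and a small
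$\varepsilon>0$. For large $n$, variations of the period of size at
most $16\exp(-\frac\pi2\mu\varepsilon^{3/2})$ can raise the memory to
about $(1-\varepsilon)^2n/(2(1-d))$. If $d>3/4$, then by (\ref{eq:u1})
the whole band $[3/4,d]$ can force only slightly more.

For example, let the periods lie between $0.75$ and $0.9$ of the
Nyquist period. The bound of \cite{Zeng} guarantees a model with about
$10n$ past samples. By Theorem~\ref{th:memory}, $5n$ always suffice,
and $(5-o(1))n$ are needed in the worst case.

\section{Conclusions}

The aperiodic model of \cite{FG} can be made valid for every sequence
with periods at most $d<1$ by lengthening its memory. For a fixed band
$[c,d]$ with $3/4\le c<d<1$, the least memory that serves all plants of
order $n$ is asymptotic to $n/(2(1-d))$. With no lower limit on the
periods, the same law holds as $n\to\infty$ and $d\to1$, at any
relative rate.

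For a fixed band with $c<3/4$ our bounds do not meet. When
$1/2\le c<d<1$ they place $(1-d)L(n;c,d)/n$ between $1/2-o(1)$ and
$3/5$. That gap would close if Theorem~\ref{th:zeros}(a) held with
separation $1/2$, which we have not proved.

\end{document}
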